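# Coverage of bumping confidence sets in singular models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tibshirani and Knight proposed a confidence set formed by fitting a model to $B$ bootstrap samples and ranking the fits by their loss on the original data. We ask whether it covers when the true parameter is unidentified, on a boundary or at a singular point, where the bootstrap is in general inconsistent. We treat analytic models with a compact parameter space, fitted by global minimization, in which the excess loss has second moment comparable to its mean. At a fixed distribution, the limiting error probability of the set with nominal error $\alpha$ is less than $2\alpha$. It is at most $\alpha$ when the cutoff is the worst of the $B$ fits, and at most $(1+o(1))\alpha$ as $\alpha\to0$. We also characterize when it equals $\alpha$ at all levels. The guarantees are pointwise, and we show that they do not hold uniformly.

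*Key words and phrases:* bootstrap, confidence sets, singular models, tournaments

## 1 Introduction

Tibshirani & Knight (1997) introduced bumping as a way of searching through complex models. They also suggested that the bootstrap fits with the smallest training loss be used as a confidence set, and compared this set with likelihood ratio and posterior regions. Their general argument assumes that a transformed difference between the losses at the truth and at the minimizer is symmetric about zero. That difference is never negative, so the question of coverage remains open.

The models that motivated bumping are often singular. A subset may have too many predictors, a network too many hidden units, or a mixture too many components. The limit law of the likelihood ratio then depends on the unknown local geometry (Chernoff (1954), Liu & Shao (2003), Drton (2009), Watanabe (2009)), and the ordinary bootstrap is in general inconsistent (Andrews (2000), Drton & Williams (2011)).

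The known remedies each have a cost. Subsampling requires the choice of a subsample size (Chernozhukov, Hong & Tamer (2007)). Chen, Christensen & Tamer (2018) take the cutoff from posterior draws. Their boundary result for the full parameter requires an optimal criterion, such as a correct likelihood, and a convex local cone. Sample splitting gives uniform validity (Wasserman, Ramdas & Balakrishnan (2020), Takatsu & Kuchibhotla (2025)), but enlarges the set even in regular problems.

Here we show that the unmodified bumping set has a coverage guarantee that does not depend on the local geometry. Under the conditions in the abstract, the parameters that fit the data at least as well as the worst of 19 bootstrap fits form a set with limiting coverage at least 95%. No convexity, identifiability or information equality is needed. We know of no earlier bound of this kind for the ordinary bootstrap.

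The reason is that the sampling error and the $B$ resampling errors play a round-robin tournament, and the truth is missed only when the sampling error wins nearly all of its games. The counting argument that bounds this chance is due to Landau (1953). Barber, Candès, Ramdas & Tibshirani (2021) used it for prediction intervals, where it also costs a factor of two. Our tournament has extra structure that removes this factor at small error rates.

Section 2 defines the set, and section 3 proves the basic bound. Analytic models are covered in section 4. Sections 5 and 6 treat small error rates and exactness. Section 7 makes comparisons with other cutoffs, and section 8 describes the limits of the results.

## 2 The bumping confidence set

Let $\mathbf z=(z_1,\dots,z_N)$ be an i.i.d. sample from $F$. The criterion is $R(\mathbf z,\theta)=\sum_i r(z_i,\theta)$ for $\theta\in\Theta$, and $\theta_0$ minimizes its expectation. We assume that the sample minima below are attained, along with the usual measurability conditions.

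Draw $B$ nonparametric bootstrap samples of size $N$, and let $\hat\theta^{*b}$ be any global minimizer of $R(\mathbf z^{*b},\cdot)$. Order the values $R(\mathbf z,\hat\theta^{*b})$ as $R_{(1)}\le\dots\le R_{(B)}$. The original sample is not counted among the $B$. For $0\le k<B$, discard the $k$ worst fits and put
$$C_k=\{\theta\in\Theta: R(\mathbf z,\theta)\le R_{(B-k)}\}. \tag{1}$$
This is the level set determined by the fits that Tibshirani and Knight retain. Its nominal error rate is $\alpha=(k+1)/(B+1)$. With
$$D_b=R(\mathbf z,\hat\theta^{*b})-R(\mathbf z,\theta_0),$$
the set misses $\theta_0$ exactly when at most $k$ of the $D_b$ are nonnegative.

**Example 1.** *A normal mean in a cone.*

Let $z_i\sim N(0,I_p)$ and $r(z,\theta)=|z-\theta|^2/2$, and let $\Theta$ be any closed cone. Put $Z=\sqrt N\bar z$ and $Z'=\sqrt N(\bar z^*-\bar z)$. Then $h=\sqrt N\hat\theta^*$ is a point of $\Theta$ nearest to $Z+Z'$, so $|h|^2=h^T(Z+Z')$. Therefore
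$$D=|h|^2/2-h^TZ=h^T(Z'-Z)/2.$$
Exchanging $Z$ and $Z'$ preserves $h$ and reverses the sign of $D$. Also, $Z$ and $Z'$ are asymptotically i.i.d. The next section extends these two facts to general models.

## 3 A bound on the limiting error rate

Let $f_\theta=r(\cdot,\theta)-r(\cdot,\theta_0)$ and $K(\theta)=\mathrm Ef_\theta\ge0$. When $K(\theta)>0$, define the mean-zero function
$$a_\theta=\{K(\theta)-f_\theta\}/\sqrt{K(\theta)}.$$
Write $\|\cdot\|$ for the norm of $L^2(F)$. Our conditions are:

(a) outside a single null set, $f_\theta=0$ for all $\theta$ with $K(\theta)=0$;

(b) the class $\mathcal F=\{a_\theta:K(\theta)>0\}$ is $F$-Donsker;

(c) as $\epsilon\downarrow0$, the sets $\{a_\theta:K(\theta)=\epsilon\}$ converge in Hausdorff distance in $L^2(F)$ to a nonempty compact set $\mathcal A$, and $0\notin\mathcal A$.

By (a), $C_k$ contains every population minimizer if it contains $\theta_0$.

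Let $G$ be the centred Gaussian process with covariance $\mathrm E\,G(a)G(a')=\langle a,a'\rangle$. By (b), it has continuous paths on the compact closure of $\mathcal F$. For continuous functions $x,y$ on $\mathcal A$, put $m(x)=\max_{a\in\mathcal A}x(a)$. Say that $x$ *beats* $y$, written $x\succ y$, if
$$m(x+y)>0\quad\text{and}\quad x(a)>y(a)\ \text{ at every maximizer } a\text{ of }x+y. \tag{2}$$
Two functions cannot beat each other. The relation is open in the uniform norm, and is unchanged when both functions are multiplied by the same positive number.

For independent copies $G,G'$, almost surely
$$G+G'\text{ has a unique maximizer }a^*\text{ on }\mathcal A,\qquad m(G+G')\ne0,\qquad G(a^*)\ne G'(a^*). \tag{3}$$
Indeed, a continuous Gaussian process on a compact metric space has almost surely a unique maximizer if all increments between distinct points have positive variance (Kim & Pollard (1990), Lemma 2.6). Applying this to $\mathcal A$ and to $\mathcal A\cup\{0\}$ gives the first two claims. The third holds because $G-G'$ is independent of $G+G'$ and $a^*\neq0$.

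**Theorem 1.** Suppose that (a), (b) and (c) hold. Let $G_0,\dots,G_B$ be independent copies of $G$, and let $L$ be the number of $b\ge1$ with $G_0\not\succ G_b$. Then
$$\beta(B,k):=\lim_{N\to\infty}P(\theta_0\notin C_k)=P(L\le k)\le\frac{2k+1}{B+1}. \tag{4}$$
In particular, $\beta(B,0)\le1/(B+1)$.

*Proof:* Put $x_N(a)=N^{-1/2}\sum_i a(z_i)$ and $y_{Nb}(a)=N^{-1/2}\sum_i a(z_i^{*b})-x_N(a)$. For a Donsker class, the bootstrap process converges conditionally in probability to the same limit as the empirical process (Giné & Zinn (1990)). Hence $(x_N,y_{N1},\dots,y_{NB})$ converges in law to $(G_0,\dots,G_B)$. By the almost sure representation theorem (van der Vaart & Wellner (1996), section 1.10), we may take the convergence to be almost sure and uniform on $\mathcal F$. The argument below applies to every choice of minimizers.

Fix $b$, and write $X_N=x_N+y_{Nb}$ and $\tau=\sqrt{NK(\theta)}$. Then
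$$\begin{aligned}
R(\mathbf z,\theta)-R(\mathbf z,\theta_0)&=\tau^2-\tau x_N(a_\theta),\\
R(\mathbf z^{*b},\theta)-R(\mathbf z^{*b},\theta_0)&=\tau^2-\tau X_N(a_\theta),
\end{aligned} \tag{5}$$
and both differences vanish if $\tau=0$.

Let $(\tau_N,a_N)$ correspond to $\hat\theta^{*b}$. Let $M=m(G_0+G_b)$, attained at $a^*$. The minimum of the second line is at most zero, so either $\tau_N=0$ or $0<\tau_N\le X_N(a_N)=O(1)$. In the latter case $K(\hat\theta^{*b})=O(1/N)$, and (c) gives
$$0<X_N(a_N)\le M+o(1). \tag{6}$$
If $M<0$ this is eventually impossible, so $D_b=0$ for large $N$.

If $M>0$, apply (c) with $\epsilon=M^2/(4N)$. This gives parameters with $\tau=M/2$ and $a_\theta\to a^*$. Comparison with the minimizer yields
$$\{\tau_N-X_N(a_N)/2\}^2-X_N(a_N)^2/4\le-M^2/4+o(1).$$
Together with (6), this forces $X_N(a_N)\to M$ and $\tau_N\to M/2$. By (c) and (3), $a_N\to a^*$. The first line of (5) now shows that, in both cases,
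$$D_b\to\tfrac14\,m(G_0+G_b)_+\,\{G_b(a^*)-G_0(a^*)\}. \tag{7}$$
The limit is nonzero when $M>0$, and $D_b$ is eventually exactly zero when $M<0$. Thus $I(D_b<0)\to I(G_0\succ G_b)$, which proves the equality in (4).

Suppose that $s$ of the $B+1$ processes each fail to beat at most $k$ of the others. Every pair among these $s$ contributes at least one failure, so $s(s-1)/2\le sk$ and $s\le2k+1$. By exchangeability, $(B+1)P(L\le k)=\mathrm Es\le2k+1$. ◇

## 4 Analytic models

Write $\asymp$ for equality up to positive constant factors. We call the model *analytic at $F$* if:

(A1) $\Theta\subset\mathbb R^p$ is compact and semianalytic, for example defined by polynomial equations and inequalities, and $K$ takes arbitrarily small positive values;

(A2) $f_\theta(z)$ is infinitely differentiable in $\theta$ near $\Theta$, and it and each of its derivatives are bounded on $\Theta$ by square-integrable functions of $z$;

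(A3) $K(\theta)\asymp\mathrm Ef_\theta^2\asymp H(\theta)$ on $\Theta$, for some $H$ that is real analytic near $\Theta$.

The set of minimizers may have any singularities. The next proof adapts the "standard form" of Watanabe (2009).

**Proposition 1.** An analytic model satisfies (a), (b) and (c). Moreover, $\mathcal A$ is covered by the images of finitely many $C^\infty$ maps from cubes into the mean-zero functions in $L^2(F)$.

*Proof:* We use two results of Bierstone & Milman (1988, Theorem 0.1 and Corollary 4.9). First, a closed subanalytic set is the image of a real analytic manifold under a proper analytic map. Second, an analytic function on a manifold, not identically zero on any component, becomes locally a monomial times a nonvanishing function after composition with a suitable proper surjective analytic map.

Apply these to $\Theta$ and $H$. Take finitely many coordinate cubes and divide each into orthants. We obtain finitely many smooth maps $u\mapsto\theta(u)$ from cubes $[0,1]^q$, whose images cover $\Theta$. On each cube either $H\equiv0$ or $H\asymp u^{2\nu}$ for a multi-index $\nu$. The exponents are even because $H\ge0$ before the division into orthants.

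If $H\equiv0$, then (A3) and continuity give $f=0$ on the whole cube, outside one null set.

Otherwise $\|f\|\le Cu^\nu$. On the face $u_i=0$, the derivatives of $f$ in $u_i$ of order less than $\nu_i$ therefore vanish in $L^2$. By continuity, they vanish on the whole face outside one null set. Taylor's formula with integral remainder, applied in each coordinate, gives $f=u^\nu b(z,u)$, where $b$ is smooth with square-integrable bounds on all derivatives. Similarly $K=u^{2\nu}e(u)$, with $e$ smooth and positive. This proves (a), and gives
$$a_{\theta(u)}=u^\nu\sqrt{e(u)}-b(\cdot,u)/\sqrt{e(u)}. \tag{8}$$

The right side is smooth on the closed cube, and is Lipschitz in $u$ with a square-integrable constant. A finite union of such classes is Donsker (van der Vaart & Wellner (1996), Theorems 2.5.6 and 2.7.11), so (b) holds.

By compactness and the intermediate value theorem, the level set $\{K=\epsilon\}$ in each cube converges to $\{u^\nu=0\}$. Hence the convergence in (c) holds, with $\mathcal A$ the set of values of (8) on these faces. This set is nonempty by (A1). Its elements have squared norm $\mathrm Eb^2/e$, which is a limit of values of $\mathrm Ef^2/K$ and so is positive by (A3). ◇

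**Example 2.** *Subset regression and neural networks.*

Let $y=\eta(\mathbf x,\theta_0)+\varepsilon$, with $\mathbf x$ in a compact set, $\eta$ jointly analytic, and (A1) in force. Suppose that $\mathrm E(\varepsilon|\mathbf x)=0$ and that $\mathrm E(\varepsilon^2|\mathbf x)$ is bounded above and away from zero. Use squared error, and put $\Delta=\eta(\mathbf x,\theta)-\eta(\mathbf x,\theta_0)$. Then $f_\theta=\Delta^2-2\varepsilon\Delta$, the function $K=\mathrm E\Delta^2$ is analytic, and
$$\mathrm Ef_\theta^2=\mathrm E\Delta^4+4\mathrm E\varepsilon^2\Delta^2\asymp K.$$
So the model is analytic. This covers best-subset, reduced-rank and order-restricted linear regression, and networks with logistic units, all with bounded coefficients.

**Example 3.** *Normal mixtures.*

Let $p_\theta$ be a finite normal mixture with bounded means and log variances, and with weights bounded away from zero. Take $r=-\log p_\theta$, and let $F$ belong to the family, possibly with coincident components. Then $f_\theta$ and its derivatives grow polynomially in $z$, so (A2) holds.

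For (A3), take the analytic function $H(\theta)=\int_{-1}^1f_\theta^2\,dF$, and construct the cubes as above. The required derivatives vanish on the faces for $z\in[-1,1]$, and hence for all $z$ by analyticity in $z$. Taylor's formula then bounds $f_\theta(z)^2$ by $H(\theta)$ times a polynomial in $z$. Thus $\mathrm Ef_\theta^2\asymp H$. Since $\mathrm Ee^{-f_\theta}=1$ and $f_\theta$ is bounded on $[-1,1]$, we also have
$$cH\le K=\mathrm E(f_\theta+e^{-f_\theta}-1)\le\tfrac12\int f_\theta^2\,(p_{\theta_0}+p_\theta)\,dz\le CH.$$

## 5 Behaviour at small error rates

For large $k$, the bound (4) is nearly twice the nominal rate, and counting alone cannot improve it. Our tournament is also scale invariant. A slight dilation reduces the probability of a set of strong players and their chance of losing by the same factor. This leads to the following result.

**Theorem 2.** For a fixed model that is analytic at $F$,
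$$\beta(B,k)\le(1+o(1))\,\frac{k+1}{B+1}\qquad\text{as }\ \frac{k+1}{B+1}\to0.$$

*Proof:* Put $\pi(x)=P(x\not\succ G)$ and $\Psi(\alpha)=P\{\pi(G_0)\le\alpha\}$. It suffices to prove
$$\limsup_{\alpha\to0}\Psi(\alpha)/\alpha\le1. \tag{9}$$
To see this, note that $L$ is binomial $(B,\pi(G_0))$ given $G_0$. Hence $\beta(B,k)=\mathrm E\Psi(U)$, where $U$ is the $(k+1)$st smallest of $B$ independent uniforms. For each $\epsilon>0$, (9) gives $\Psi(s)\le(1+\epsilon)s+C_\epsilon s^2$. The theorem follows because $\mathrm EU=(k+1)/(B+1)$ and $\mathrm EU^2\le2(\mathrm EU)^2$.

*Step 1: strong players are large.* Let $\bar\Phi$ be the normal tail function, and define $t$ by $\bar\Phi(t)=\alpha$. Put $\ell(x)=\max_{\mathcal A}x(a)/\|a\|$. Suppose that $x\succ y$, that $a$ maximizes $x$, and that $a'$ maximizes $x+y$. Then
$$x(a)+y(a)\le x(a')+y(a')<2x(a')\le2x(a),$$
so $y(a)<x(a)$. It follows that $\pi(x)\ge\bar\Phi(\ell(x))$. Thus $\pi(x)\le\alpha$ implies $\ell(x)\ge t$.

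*Step 2: reduction to finite dimensions.* Write $x\rhd y$ for the relation (2) without the requirement $m(x+y)>0$. It is again asymmetric and scale invariant.

Extend $G$ to a Gaussian process, with the same covariance formula, on all mean-zero functions in $L^2(F)$. For a subspace $V$ with orthonormal basis $e_1,\dots,e_d$, the vector $\xi=\sum G(e_i)e_i$ has the standard normal law $\gamma$ on $V$. Regard $x\in V$ as the function $\langle x,\cdot\rangle$, so that $\ell(x)\le\|x\|$. Put
$$\Omega_h=\{x\in V:\ell(x)\ge t-h/t\},\qquad \pi_h(x)=\gamma\{y\in\Omega_h:x\not\rhd y\}.$$
The Appendix constructs $V$ with $d\le t$ such that, for an independent copy $(G',\xi')$,
$$\begin{aligned}
P\Big(\max_{\mathcal A}|G-\xi|>t^{-2}\Big)&=o(\alpha^2),\\
P(\xi,\xi'\in\Omega_{\log t},\ G\rhd G',\ \xi\not\rhd\xi')&=o(\alpha^2).
\end{aligned} \tag{10}$$

By Step 1 and the first line, $\pi(G)\le\alpha$ implies $\xi\in\Omega_1$, apart from an event of probability $o(\alpha)$. Also,
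$$\pi_{\log t}(\xi)\le\pi(G)+P(\xi'\in\Omega_{\log t},\ G\rhd G',\ \xi\not\rhd\xi'\mid G,\xi).$$
Apply Markov's inequality to the last term, using the second line of (10). Since $d\le t$, Gaussian concentration gives $P(\|\xi\|>t+2\sqrt t)=o(\alpha)$. Hence, for some $\epsilon=o(1)$, the set
$$A=\{x\in\Omega_1:\|x\|\le t+2\sqrt t,\ \pi_{\log t}(x)\le(1+\epsilon)\alpha\}$$
satisfies $\gamma(A)\ge\Psi(\alpha)-o(\alpha)$.

*Step 3: dilation.* Fix $s\in(0,1)$, and choose $c>1$ with $\exp\{-(c^2-1)t^2/2\}=s$. Then $c^d\to1$, and for measurable $E\subset V$,
$$\gamma(cE)=c^d\int_E s^{\|x\|^2/t^2}\,d\gamma(x). \tag{11}$$
In particular, $\gamma(cA)\ge(s-o(1))\gamma(A)$. Clearly $cA\subset\Omega_1$.

For $x\in A$ and large $t$, scale invariance gives
$$\{y\in\Omega_1:cx\not\rhd y\}\subset c\,\{y\in\Omega_{\log t}:x\not\rhd y\}.$$
Points of $\Omega_{\log t}$ have norm at least $t-o(1)$. So (11) gives $\pi_1(cx)\le(s+o(1))\alpha$, uniformly on $A$.

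Suppose that $\Psi(\alpha)\ge\rho\alpha$ along a sequence $\alpha\to0$. Applying the above to values just below $s$ shows that, along this sequence,
$$\liminf\alpha^{-1}\gamma\{x\in\Omega_1:\pi_1(x)\le s\alpha\}\ge\rho s.$$
Integrate over $s\in(0,1)$. By Fatou's lemma,
$$\liminf\alpha^{-2}\int_{\Omega_1}(\alpha-\pi_1)_+\,d\gamma\ge\rho/2. \tag{12}$$

*Step 4: counting.* Let $W=\{x\in\Omega_1:\pi_1(x)\le\alpha\}$. Asymmetry gives $\int_W\pi_1\,d\gamma\ge\gamma(W)^2/2$. The integral in (12) is therefore at most $\alpha\gamma(W)-\gamma(W)^2/2\le\alpha^2/2$. Hence $\rho\le1$, which proves (9). ◇

## 6 When the nominal level is exact

Let $S$ be the support of the law of $G$ in $C(\mathcal A)$. It is a closed linear subspace. In a regular model, $m(G)^2$ is a positive definite quadratic form in the limiting score, so $m$ is an inner product norm on $S$. Apart from dimension one, this property characterizes exactness.

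**Theorem 3.** Under (a), (b) and (c), the following are equivalent:

(i) $\beta(B,k)=(k+1)/(B+1)$ for all $B$ and $k$;

(ii) $\beta(B,0)=1/(B+1)$ for some $B\ge2$;

(iii) $m$ is an inner product norm on $S$, or $\dim S=1$ and $m>0$ on $S\setminus\{0\}$.

*Proof:* Suppose that $m$ is an inner product norm, and let $x+y\ne0$. At any maximizer $a$ of $x+y$, the value $(x-y)(a)$ is the derivative of $m$ at $x+y$ in the direction $x-y$. This derivative is $\{m(x)^2-m(y)^2\}/m(x+y)$. So $x\succ y$ exactly when $m(x)>m(y)$. In the one-dimensional case, $x\succ y$ exactly when $|x|>|y|$. In both cases ties have probability zero by (3), so $L$ is uniform on $\{0,\dots,B\}$. Thus (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). Then, almost surely, one of $G_0,\dots,G_B$ beats all the others.

*Step 1: there are no cycles.* If $m(x)<0$ for some $x\in S$, then with positive probability all players are near $x$ and nobody wins. Hence $m\ge0$ on $S$, and by (3) every game almost surely has a winner.

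If $S$ contained a cycle $x\succ y\succ w\succ x$, then with positive probability the players would form three nonempty clusters near these points. Again nobody would beat all the others. A longer cycle in $S$ would, by openness, occur with positive probability among independent copies of $G$. A tournament with a cycle contains a cycle of length three, so this is also impossible.

*Step 2: if $m(x)>m(y)$ and $m>0$ on the segment $[y,x]$, there is a chain $x\succ\dots\succ y$.* Put $p_s=y+s(x-y)$, $\phi(s)=m(p_s)$ and $w_j=p_{j/n}/\phi(j/n)$. For $c>0$, the sum $cw_{j+1}+w_j$ is a positive multiple of some $p_s$ with $j/n<s<(j+1)/n$. If $a$ maximizes this sum, then $s'\mapsto p_{s'}(a)$ is a supporting line of the convex function $\phi$ at $s$. With $\phi'$ the right derivative, it follows that
$$w_{j+1}(a)\ge1-\epsilon_j,\qquad \epsilon_j=\frac{\phi'((j+1)/n)-\phi'(j/n)}{n\min_{[0,1]}\phi}.$$
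Here $\sum_j\epsilon_j=O(1/n)$. Since $w_j(a)\le1$, we have $c_jw_{j+1}\succ w_j$ whenever $c_j(1-\epsilon_j)>1$. For large $n$ we can choose such $c_j$ with product $m(x)/m(y)$. Scale invariance gives the chain.

*Step 3: if $m(u+sv)\ge m(u)>0$ for all real $s$, then $m(u+v)=m(u-v)$.* Otherwise we may assume $m(u+v)>m(u-v)$. For small $\epsilon>0$, put $u'=u-\epsilon v$ and $v'=v-\epsilon u'$. A maximizer $a$ of $u'$ satisfies
$$u(a)-\epsilon v(a)=m(u')\ge m(u)\ge u(a).$$
So $v(a)\le0$ and $v'(a)<0$, and hence $u'-v'\succ u'+v'$. Step 2 gives a chain in the opposite direction, contradicting Step 1.

*Step 4: conclusion.* If $\dim S=1$, then $m(G)>0$ almost surely gives (iii). Otherwise let $\Pi$ be any two-dimensional subspace of $S$. For $v\ne0$ we have $m(v)+m(-v)>0$, because both terms are nonnegative and $v$ does not vanish on $\mathcal A$. Consider
$$T=\{v\in\Pi:m(v)>0,\ m(-v)>0\}.$$
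It contains every $v\ne0$ with $m(v)=m(-v)$, and such a $v$ exists by continuity along a half circle.

Take $v\in T$ and a linearly independent $w\in\Pi$. Then $m$ attains a minimum on each of the lines $\pm w+\mathbb Rv$. Suppose that both minima are zero. The sum of the two minimizers is then a multiple of $v$ at which $m$ vanishes, so it is zero. The minimizers are thus opposite nonzero zeros of $m$, which is impossible.

So one of the lines has a positive minimum, at $u$ say. Step 3 gives $m(u+sv)=m(u-sv)$ for all $s$. Dividing by $s$ and letting $s\to\infty$ gives $m(v)=m(-v)$. Therefore $T$ is both open and closed in the connected set $\Pi\setminus\{0\}$, and $m$ is a norm on $\Pi$.

For every direction $v$, the linear map that fixes the corresponding $u$ and reverses $v$ preserves this norm. The isometry group is compact, so it preserves some inner product. As an infinite closed subgroup of the orthogonal group of the plane, it contains all rotations. Hence $m$ is Euclidean on $\Pi$. The parallelogram law therefore holds on $S$, which gives (iii). ◇

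The last paragraph is a classical argument for recognizing inner product spaces; see Amir (1986) for characterizations of this kind.

The theorem also shows that (4) cannot in general be replaced by the nominal rate. Suppose that (iii) fails, that $m(G)>0$ almost surely, and that $B\ge2$. Then
$$\sum_{k<B}\beta(B,k)=\mathrm E(B-L)=B/2,$$
which is also the sum of the nominal rates. Since $C_0$ strictly overcovers, some $C_k$ undercovers.

## 7 Comparison with other cutoffs

### 7.1 Size of the set

Let $\hat\theta$ minimize $R(\mathbf z,\cdot)$. The proof of Theorem 1, with $y_{Nb}$ replaced by zero, shows that $R(\mathbf z,\theta_0)-R(\mathbf z,\hat\theta)$ converges to $m(G_0)_+^2/4$, jointly with (7). Let $\lambda$ be the smallest median of this limit. Any fixed cutoff for $R(\mathbf z,\theta)-R(\mathbf z,\hat\theta)$ with limiting coverage at least one half must be at least $\lambda$. Put $\sigma=\max_{\mathcal A}\|a\|$.

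**Proposition 2.** Under (a), (b) and (c), for every $s>0$,
$$\limsup_{N\to\infty}P\{R_{(B)}-R(\mathbf z,\hat\theta)\ge(\sqrt\lambda+\sigma s)^2\}\le(2B+1)\bar\Phi(s).$$

*Proof:* Put $w=2\sqrt\lambda+\sigma s$. The Gaussian isoperimetric inequality (Borell (1975)) gives $P\{m(G)>w\}\le\bar\Phi(s)$. So, outside an event of probability at most $(2B+1)\bar\Phi(s)$, we have $m(G_0)\le w$ and, for every $b$,
$$m(G_0+G_b)\le\sqrt2\,w,\qquad G_b(a^*)-G_0(a^*)\le\sqrt2\,\sigma s.$$
By (7), the limiting cutoff is then at most $(w^2+2w\sigma s)/4<(\sqrt\lambda+\sigma s)^2$. ◇

In Example 2, $\sigma^2\le4\sup_{\mathbf x}\mathrm E(\varepsilon^2|\mathbf x)$, whatever the size of the model. For fixed $B$ and noise level, the bumping cutoff is therefore at most $(1+o_p(1))\lambda$ as $\lambda$ grows. It has no constant-factor loss relative to a cutoff chosen with knowledge of the singularity.

### 7.2 Relationship with posterior regions

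One can also form (1) from $B$ posterior draws, as in Procedure 1 of Chen, Christensen & Tamer (2018). Without convexity, that set has no guarantee like (4).

**Example 4.** *The best subset of size one.*

In Example 1, restrict $\Theta$ to the vectors in $[-1,1]^p$ with at most one nonzero coordinate. This model is analytic, so Theorems 1 and 2 apply for every $p$.

Put a uniform prior on the axes. As $N\to\infty$, a posterior draw chooses coordinate $j$ with probability proportional to $e^{Z_j^2/2}$, and then has $\sqrt N\theta_j\sim N(Z_j,1)$. The chance that it fits no better than the truth is
$$\frac{\sum_j2\bar\Phi(|Z_j|)\,e^{Z_j^2/2}}{\sum_je^{Z_j^2/2}}\le\frac{p}{\sum_je^{Z_j^2/2}}.$$
This tends to zero almost surely as $p\to\infty$, because $\mathrm Ee^{Z_j^2/2}=\infty$. With $B=19$ and $k=0$, the limiting coverage of the posterior set therefore tends to zero, while that of the bumping set stays at or above 95%.

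## 8 Some further issues

### 8.1 The variance condition

The bound $\mathrm Ef_\theta^2\le CK(\theta)$ cannot be relaxed to a smaller power of $K$. Take $z\sim N(0,I_p)$ and $r=|\theta|^\kappa-\theta^Tz$ on the unit ball, with $\kappa>2$. Then $\mathrm Ef_\theta^2\asymp K^{2/\kappa}$.

With probability tending to one, the bootstrap fit is a positive multiple of $\bar z^*$ and satisfies $\kappa|\hat\theta^*|^\kappa=\hat\theta^{*T}\bar z^*$. So $D$ has the sign of $(Z+Z')^T\{(Z+Z')/\kappa-Z\}$. In the limit this is a sum of $p$ i.i.d. terms with mean $2/\kappa-1<0$. For fixed $B$, the limiting coverage tends to zero as $p\to\infty$.

### 8.2 Lack of uniformity

Our limits hold $F$ fixed, and the bounds can fail when the truth is close to a boundary without being on it. Take $z\sim N(\theta_0,I_p)$, the loss of Example 1, $\Theta=[0,1]^p$ and $\theta_0=N^{-1/2}(1,\dots,1)$. With $U=Z+Z'$ and $h_j=\max(U_j,-1)$, the limit of $2D$ is $\sum_j(h_j^2-2h_jZ_j)$. Each term has mean
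$$\mathrm Eh_j(h_j-U_j)=-\mathrm E(-1-U_j)_+<0.$$
For fixed $B$, the limiting coverage along this sequence again tends to zero as $p\to\infty$.

### 8.3 Other weights, and open questions

The resampling scheme enters only through the bootstrap central limit theorem. That theorem also holds for uniform Dirichlet weights (Præstgaard & Wellner (1993)). Our results therefore apply to sets formed from the weighted likelihood bootstrap of Newton & Raftery (1994).

We have not found the best constant in (4) for $k\ge1$, and the $o(1)$ in Theorem 2 may depend on the model. The proofs do not cover the parametric bootstrap, or fitting procedures that stop at local minima.

## Appendix: proof of result (10)

Let $\delta=t^{-j}$, where $j\ge2$ is a fixed integer chosen below. Constants $C$ do not depend on $t$ or $j$, and $t$ is taken large.

*Choice of $V$.* By Proposition 1, the covering numbers of $\mathcal A$ grow polynomially. Divide each cube of that proposition into subcubes of side $1/n$. Let $V$ be spanned by the Taylor coefficients of order less than $J$ at their centres. If $q$ is the largest cube dimension, then $\dim V=O(n^q)$, and $\mathcal A$ lies within $O(n^{-J})$ of $V$.

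Taking $J$ large and fixed, we can arrange that $d\le t$ and that $\mathcal A$ lies within $t^{-j-2}$ of $V$. Dudley's entropy bound then gives $\mathrm E\max_{\mathcal A}|G-\xi|=o(\delta)$. By Gaussian concentration,
$$P\Big(\max_{\mathcal A}|G-\xi|>\delta\Big)\le e^{-t^4/8}=o(\alpha^2).$$
This proves the first line of (10).

We also have $P(\|\xi\|>5t)=o(\alpha^2)$. A union bound over a $t^{-2}$-net of $\{a/\|a\|:a\in\mathcal A\}$ therefore gives
$$\gamma(\Omega_{1+\log t})\le t^C\alpha. \tag{13}$$

*Games whose outcome changes.* Let $W$ be the event that $\xi,\xi'\in\Omega_{\log t}$ and that both have norm at most $5t$. We may work on $W$, and assume that both approximation errors are at most $\delta$.

Put $u=\xi+\xi'$, $v=\xi-\xi'$ and $\rho=\delta^{1/3}$. Let $Q(u)$ be the projection onto $V$ of $\{a\in\mathcal A:u(a)\ge m(u)-4\delta\}$. For almost every $u$, the gradient $\nabla m(u)$ in $V$ exists and is the projection of each maximizer. It belongs to $Q(u)$, and its norm is bounded away from zero.

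Suppose that $G\rhd G'$ but $\xi\not\rhd\xi'$. Then $v\le0$ at some maximizer of $u$, and $v\ge-2\delta$ at a maximizer of $G+G'$. Both points project into $Q(u)$. If $Q(u)$ has diameter at most $\rho$, we are therefore in the event
$$E_0=\{|\langle v,\nabla m(u)\rangle|\le2\delta+10t\rho\}.$$
Otherwise we are in one of the events $E_i$, $1\le i\le d$, that two points of $Q(u)$ differ by more than $\rho/\sqrt d$ in coordinate $i$.

*These events are thin.* For fixed $u$, every line in $v$ parallel to $\nabla m(u)$ meets $E_0$ in length at most $Ct\rho$.

For $E_i$, put $\phi(s)=m(u+se_i)$ and $h=16\delta\sqrt d/\rho$. If $E_i$ holds at $u+se_i$, then
$$\phi(s+h)+\phi(s-h)-2\phi(s)\ge h\rho/\sqrt d-8\delta=8\delta.$$
Since $\phi$ is convex and $\sigma$-Lipschitz, the left side is nonnegative for all $s$, with integral at most $2\sigma h^2$. So every line in $u$ parallel to $e_i$ meets $E_i$ in length at most $64\sigma d\delta/\rho^2\le Ct\rho$.

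Cut each of these lines into intervals of length $1/t$. On an interval that meets $W$, the normal density of $(u,v)$ varies by a bounded factor, and $\xi,\xi'$ remain in $\Omega_{1+\log t}$. Summing over the intervals and integrating over the lines gives
$$P(E_i\cap W)\le Ct^2\rho\,\gamma(\Omega_{1+\log t})^2,\qquad 0\le i\le d.$$
By (13), the sum over $i$ is at most $t^{C-j/3}\alpha^2$ for a new constant $C$. Choosing $j>3C$ proves the second line of (10). ◇
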